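\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\clip}{clip}

\title{Minimax Sample Complexity of Discounted Zero-Sum\\
Markov Games with Synchronous Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn an $\varepsilon$-Nash
equilibrium of a discounted zero-sum Markov game with $S$ states, action
counts $A$ and $B$, and effective horizon $H=1/(1-\gamma)$.
\citet{kzhang} proved bounds of order $SABH^3/\varepsilon^2$ from above and
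$S(A+B)H^3/\varepsilon^2$ from below. We close this gap for synchronous
sampling, in which each round queries every state once with adaptively
chosen actions. For sufficiently many states, the answer is
\[
\widetilde\Theta\!\left(\frac{SH^3}{\varepsilon^2}\min\{AB,\ (A+B)H\}\right).
\]
Replacing $AB$ by $A+B$ therefore costs one full factor of the horizon.
The lower bound holds with known rewards, unlimited computation, and
history-dependent output policies. For the upper bound we develop Clipped
Shapley Iteration (CSI), a model-free algorithm that returns stationary
policies from $\tO(S(A+B)H^4/\varepsilon^2)$ samples. CSI builds on the
separation of temporal difference averaging from bounded value updates
that \citet{yzhang} introduced for last-iterate convergence.
\end{abstract}

\section{Introduction}

Discounted zero-sum Markov games \citep{shapley} are a basic model of
competition in a changing environment. Their equilibria can be chosen
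stationary, so a solution consists of $S(A+B)$ numbers, although the game
has $SAB$ unknown transition distributions. A central statistical question
is which of these two counts governs learning.

We study this question with a simulator under \emph{synchronous sampling}.
In each round the learner selects one action pair at every state and
observes a reward and a next state. Its choices may depend on all earlier
observations. This is the parallel sampling model of \citet{kearns}, with
the added freedom to choose which actions to try. It includes plug-in
methods and synchronous forms of value iteration, Q-learning, and policy
optimization.

Write $H=1/(1-\gamma)$. For Markov decision processes the optimal sample
size is $\widetilde\Theta(SAH^3/\varepsilon^2)$ \citep{azar}, and the cubic
dependence on $H$ persists in turn-based games \citep{sidford}. For
simultaneous moves, \citet{kzhang} prove an upper bound
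$\tO(SABH^3/\varepsilon^2)$ and a lower bound
$\widetilde\Omega(S(A+B)H^3/\varepsilon^2)$. They show that $AB$ is
necessary if sampling must ignore the rewards, and leave the gap open
otherwise. \citet{li2022} settle the finite-horizon problem with
time-dependent transitions. Applied to a truncated discounted game, their
algorithm uses $\tO(S(A+B)H^4/\varepsilon^2)$ samples and returns
nonstationary policies. The fourth power is natural in their setting, where
each time step has its own kernel. A discounted game has only one kernel,
which suggests the question:
\begin{quote}
\emph{Can a learner attain both the additive dependence on $A,B$ and the
cubic dependence on $H$? What is the optimal rate for stationary
equilibria?}
\end{quote}

\paragraph{Our results.}
Under synchronous sampling we answer the first question negatively and
determine the rate. Let $K=\min\{A,B,H\}$. Stationary $\varepsilon$-Nash
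policies can be learned from
\[
\tO\!\left(\frac{S(A+B)KH^3}{\varepsilon^2}\right)
\]
samples (Theorem~\ref{thm:upper}). When $S\ge K^3$, every synchronous
algorithm needs this many up to logarithmic factors
(Theorem~\ref{thm:lower}). The lower bound exceeds the previous one by the
factor $K$. The upper bound for $K=H$ is attained by Clipped Shapley
Iteration (CSI). To our knowledge, it is the first
$\tO(S(A+B)H^4/\varepsilon^2)$ bound for stationary policies, even with an
unrestricted simulator. Table~\ref{tab:comparison} summarizes the
comparison.

Our lower bound does not cover learners that may concentrate their queries
on a few states at a time. For those learners the factor $K$ remains open.

\begin{table}[t]
\centering\small
\caption{Total samples for an $\varepsilon$-Nash equilibrium, without
logarithmic factors. Here $K=\min\{A,B,H\}$. The second row uses truncation
of the horizon, and the last row assumes $S\ge K^3$.}
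\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Work & Guarantee & Samples\\
\midrule
\citet{kzhang} & Upper bound; stationary & $SABH^3/\varepsilon^2$\\
\citet{li2022} & Upper bound; nonstationary & $S(A+B)H^4/\varepsilon^2$\\
\citet{kzhang} & Lower bound; any sampling & $S(A+B)H^3/\varepsilon^2$\\
\midrule
\textbf{This work} & Upper bound; stationary & $S(A+B)KH^3/\varepsilon^2$\\
\textbf{This work} & Lower bound; synchronous & $S(A+B)KH^3/\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Technical ideas.}
Our starting point is the value update of \citet{yzhang}. That work
averages temporal difference (TD) targets and then moves each value by a
clipped correction, in order to keep the policies being played close to
equilibrium. We use a second property of this update, which is visible in
its Bellman consistency lemma. All states with a large residual move at the
same maximal speed, so none is outrun by its own target. The residual
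therefore falls to the level of a single estimation error. For ordinary
approximate value iteration, the standard bound is $H$ times larger. We
extend this argument to residuals with a second-moment correction and pair
it with a local learner whose error has exactly that form.

CSI solves the local games $\tO(H)$ times in succession, and our lower bound
shows that this sequential work cannot be avoided. We build a game with
$\Theta(K)$ stages, in which the values at one stage determine which column
matters at the next. Each stage regenerates this signal through a loop and
loses only an $\mathcal O(1/H)$ fraction of it. A learner must either wait
for the earlier stages or examine many columns in advance. Both options cost
a factor $K$.

\section{Preliminaries}

\paragraph{Notation.}
We write $[m]=\{1,\ldots,m\}$ and let $\val(M)=\max_x\min_yx^\top My$ be
the value of a matrix game over mixed actions. It is monotone in $M$ and
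$1$-Lipschitz in the entrywise maximum norm. The map $\clip(v,l,u)$ projects
each coordinate of $v$ onto $[l,u]$. A tilde hides logarithmic factors in
$S,A,B,H,1/\varepsilon$, and $1/\delta$.

\paragraph{Discounted zero-sum Markov games.}
At each of $S$ states, the first player chooses $a\in[A]$ and the second
chooses $b\in[B]$. A reward $r\in[0,1]$ and a next state $s'$ are drawn from
an unknown law that depends on $(s,a,b)$. The discount $\gamma\in[0,1)$ is
known. For policies $x,y$, let $V^{x,y}(s)\in[0,H]$ be the expected
discounted reward from $s$. The first player maximizes it, and $V^\star$
denotes the minimax value. A pair is an $\varepsilon$-Nash equilibrium if
\[
\Gap(x,y)=\max_s\Bigl\{\sup_{x'}V^{x',y}(s)-\inf_{y'}V^{x,y'}(s)\Bigr\}
\le\varepsilon ,
\]
where deviations may depend on the history. A stationary policy uses one
mixed action, $x_s$ or $y_s$, at each state.

\paragraph{Synchronous sampling.}
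A query $(s,a,b)$ returns a fresh sample $(r,s')$. A round consists of one
query at each state. The order of the states and the actions may depend on
internal randomness and on all previous answers, including those of the
current round. An algorithm with $T$ rounds uses $ST$ samples.

\section{Algorithm Design}

CSI alternates between estimating the Bellman residual at a fixed value
vector and applying a bounded correction. The learning rates and the
residual are chosen together, so that states with noisy transitions need not
be solved to high absolute accuracy.

\paragraph{From local inequalities to a stationary equilibrium.}
For $w\in[0,H]^S$, a sample at state $s$ has TD error
$Z=r+\gamma w(s')-w(s)\in[-H,H]$. For a real number $\lambda$, define
\[
M_s^{\lambda}(w)_{ab}=\E[Z+\lambda Z^2\mid s,a,b],
\qquad \Phi_s^\lambda(w)=\val\bigl(M_s^\lambda(w)\bigr).
\]
We seek stationary policies that satisfy, at every state,
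\begin{equation}\label{eq:certificate}
\min_b\,[x_s^\top M_s^{\mu}(w)]_b\ge-\zeta,
\qquad
\max_a\,[M_s^{-\mu}(w)y_s]_a\le\zeta .
\end{equation}
Lemma~\ref{lem:certificate} then gives $\Gap(x,y)\le4H\zeta+24\mu H^2$. The
parameters
\begin{equation}\label{eq:parameters}
\lambda=\frac{\varepsilon}{240H^2},\qquad \nu=\frac{\varepsilon}{64H},
\qquad \mu=5\lambda,\qquad \zeta=8\nu
\end{equation}
make this bound equal to $\varepsilon$.

\paragraph{Averaging TD errors at a fixed value vector.}
The procedure $\textsc{Local}(w,\kappa)$ runs at all states in parallel with
payoff $Y=Z+\kappa Z^2$ and step size $\eta=\lambda/2$. It starts from
uniform mixed actions $x_1,y_1$. In iteration $t=1,\ldots,n$, it draws a
payoff $g_t(a)$ for each row $a$ against $b\sim y_t$, and a payoff $h_t(b)$
for each column $b$ against $a\sim x_t$. These draws are independent and
take $A+B$ rounds. It then applies the Prod update of \citet{prod},
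\[
x_{t+1}(a)\propto x_t(a)(1+\eta g_t(a)),\qquad
y_{t+1}(b)\propto y_t(b)(1-\eta h_t(b)).
\]
At each state it returns
\[
\bar x=\frac1n\sum_{t=1}^nx_t,\qquad \bar y=\frac1n\sum_{t=1}^ny_t,\qquad
z=\frac1{\eta n}\sum_{t=1}^n\log\bigl(1+\eta\langle x_t,g_t\rangle\bigr).
\]
For $\kappa=0$ and $n=\tO(1/(\lambda\nu))$, we will show that
\begin{equation}\label{eq:sandwich}
\Phi_s^{-\lambda}(w)-\nu\le z(s)\le\Phi_s^{\lambda}(w)+\nu .
\end{equation}

\paragraph{Bounding the value correction.}
The interval in \eqref{eq:sandwich} can be much wider than $\nu$. However,
it determines the sign of $z(s)$ whenever one of the two terms in
\[
R(w)=\max_s\max\{\Phi_s^{-\lambda}(w),\,-\Phi_s^{\lambda}(w)\}
\]
exceeds $\nu$ at $s$. This is enough for a clipped correction. We clip $z$
at a level $\tau$ and shrink $\tau$ at the rate at which discounting reduces
$R(w)$. Two final calls with $\kappa=\pm3\lambda$ convert a small residual
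into policies satisfying \eqref{eq:certificate}.

\paragraph{Pseudocode and implementation.}
The complete method is given below. It stores $\mathcal O(S(A+B))$ numbers
and uses no matrix game solver. Its running time is nearly linear in the
number of samples.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1. Clipped Shapley Iteration (CSI)}\\[2pt]
\textbf{Input:} $S,A,B,\gamma,\varepsilon,\delta$. Take $\lambda,\nu$ from
\eqref{eq:parameters} and set
\[
J=\lceil10H\log(1/\nu)\rceil,\quad
\Lambda=\log\frac{S(J+2)(A+B+1)}{\delta},\quad
n=\Bigl\lceil\frac{6\Lambda}{\lambda\nu}\Bigr\rceil .
\]
\textbf{Initialize:} $w(s)=H/2$ for all $s$, and $\tau=1$.
\begin{enumerate}
\item Repeat $J$ times: obtain $z$ from $\textsc{Local}(w,0)$, and set
\[
w\leftarrow\clip\bigl(w+\clip(z,-\tau,\tau),0,H\bigr),\qquad
\tau\leftarrow\Bigl(1-\frac1{10H}\Bigr)\tau .
\]
\item Return $w$, the policy $x=\bar x$ of $\textsc{Local}(w,3\lambda)$, and
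the policy $y=\bar y$ of $\textsc{Local}(w,-3\lambda)$.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Theoretical Guarantees}

We begin with the upper bounds and then show that the better of the two is
optimal.

\begin{theorem}[Stationary equilibria]\label{thm:upper}
Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least
$1-\delta$, each of the following methods returns stationary policies with
$\Gap(x,y)\le\varepsilon$ and a vector with
$\|w-V^\star\|_\infty\le\varepsilon$.
\begin{enumerate}
\item[(a)] CSI, which uses $\tO((A+B)H^4/\varepsilon^2)$ rounds.
\item[(b)] Solving the empirical game obtained from
$\tO(ABH^3/\varepsilon^2)$ rounds, divided equally among the action pairs.
\end{enumerate}
\end{theorem}

The rate in part (b) is known \citep{kzhang,yan}. We include a short proof
because it follows from the same certificate as part (a).

\begin{theorem}[Lower bound]\label{thm:lower}
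There are universal constants $c,K_0>0$ with the following property. Suppose
$K=\min\{A,B,H,S^{1/3}\}\ge K_0$ and $0<\varepsilon\le cH/\log(A+B)$. There
is a distribution over games with a common known reward function on which
every synchronous algorithm with
\[
T\le\frac{c\,(A+B)KH^3}{\varepsilon^2\log(A+B)}
\]
rounds returns an $\varepsilon$-Nash equilibrium with probability at most
$1/10$. The output policies may depend on the history. The same bound holds
for estimating $V^\star$ within $\varepsilon$ at all states.
\end{theorem}

\begin{corollary}[Minimax rate]
Suppose $K_0\le\min\{A,B,H\}\le S^{1/3}$ and
$\varepsilon\le cH/\log(A+B)$. The number of synchronous samples needed to
find an $\varepsilon$-Nash equilibrium with probability $2/3$ in every game
is
\[
\widetilde\Theta\!\left(\frac{SH^3}{\varepsilon^2}\min\{AB,(A+B)H\}\right),
\]
whether or not the output must be stationary.
\end{corollary}

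The corollary combines the two theorems with
$AB\le(A+B)\min\{A,B\}\le2AB$. If either player has at most $H$ actions,
choosing actions adaptively gains only logarithmic factors over uniform
sampling. If both have more, CSI is optimal. When $\min\{A,B,H\}$ is bounded
by a constant, the bounds of \citet{kzhang} already agree.

\paragraph{Proof sketch.}
For CSI, the product of the two Prod normalizers is a supermartingale, which
gives \eqref{eq:sandwich}. Clipping maintains $R(w)\le\nu+5\tau$, and a
quadratic change of the value vector turns \eqref{eq:certificate} into a
Bellman inequality. Appendix~\ref{app:upper} gives the details.

For the lower bound, each stage hides a random permutation of $\Theta(K)$
symbols, and an equilibrium reveals the image of a fixed symbol under their
composition. Evaluating a permutation at one symbol takes about
$(A+B)H^3/\varepsilon^2$ rounds. Until the earlier stages are resolved, no
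symbol has posterior probability above $\mathcal O(1/K)$ of being the
relevant input, so work done in advance rarely helps.
Appendix~\ref{app:lower} makes this precise for noisy adaptive queries.

\section{Related Work}

\paragraph{Sample complexity of Markov games.}
The sharp horizon dependence in \citet{azar}, \citet{sidford}, and
\citet{kzhang} comes from bounding total variance along a trajectory. Our
Lemma~\ref{lem:certificate} is a form of that argument. Solving matrix games
by no-regret learning goes back at least to \citet{freund}. In
finite-horizon Markov games it yields additive action dependence both online
\citep{vlearning} and with a simulator, where \citet{li2022} also use
variance-dependent regret bounds. \citet{li2024} show that synchronous
Q-learning needs $H^4$ in decision processes. That bound is specific to
Q-learning, whereas Theorem~\ref{thm:lower} applies to every synchronous
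algorithm.

\paragraph{Bounded value updates.}
Error amplification in approximate dynamic programming is studied by
\citet{perolat} for games, and \citet{scherrer} reduce it in decision
processes by using nonstationary policies. \citet{truncated} truncate value
updates to control the variance of incremental estimates. The use of
clipping to contract the Bellman residual, with a level that shrinks at a
matching rate, comes from \citet{yzhang}. That paper controls every policy
played along one trajectory. We control only the output and obtain sharp
sample bounds.

\paragraph{Sequential lower bounds.}
Following a chain of hidden maps is the pointer chasing problem
\citep{nisan}. Revealing heavily sampled variables is a familiar device for
noisy queries \citep{feige}, and Lemma~\ref{lem:posterior} uses a standard
switching argument. The new ingredient is a discounted game that carries a
pointer through $\Theta(H)$ stages while each of its entries remains as hard
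to test as an action in \citet{azar}.

\section{Conclusion}

We have determined the synchronous sample complexity of discounted zero-sum
Markov games with sufficiently many states. Additive dependence on the action
counts costs a factor of the horizon, and stationarity costs nothing further.
Clipped value updates attain the optimal rate when the action sets are large.
Our hard games can be solved stage by stage if the learner may choose which
states to query, so the rate for an unrestricted simulator remains open.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system. The proofs
have not been formally verified.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We prove the certificate first, then analyze the local procedure and the
value updates. Throughout, $\varepsilon\le H$ gives $\lambda H\le1/240$. We
repeatedly use the following fact:
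\begin{equation}\label{eq:slope}
\text{if }|\kappa|\le\tfrac1{4H},\text{ then }u\mapsto u+\kappa u^2
\text{ has slope in }[\tfrac12,\tfrac32]\text{ on }[-H,H].
\end{equation}

\subsection{A second-moment certificate}

\begin{lemma}[Local inequalities imply equilibrium]\label{lem:certificate}
Suppose \eqref{eq:certificate} holds with $w\in[0,H]^S$, $\zeta\ge0$, and
$0\le\mu\le1/(8H)$. Put $d=2H\zeta+12\mu H^2$. Then $V^{x,y'}\ge w-d$ and
$V^{x',y}\le w+d$ for all policies $x',y'$. In particular,
$\Gap(x,y)\le2d$ and $\|w-V^\star\|_\infty\le d$.
\end{lemma}

\begin{proof}
For every transition, $\gamma w(s')^2\ge(\gamma w(s'))^2=(w(s)+Z-r)^2$.
Since $(Z-r)^2\ge Z^2/2-1$ and $w(s)r\le H$,
\[
\gamma w(s')^2-w(s)^2\ge2w(s)Z+Z^2/2-3H .
\]
Let $f=w+4\mu w^2$ and $\theta=1+8\mu w(s)\in[1,2]$. Then
\[
r+\gamma f(s')-f(s)\ge\theta Z+2\mu Z^2-12\mu H
\ge\theta(Z+\mu Z^2)-12\mu H .
\]
Under $x_s$ and any column, the right side has mean at least
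$-2\zeta-12\mu H$. Summing with discount along a trajectory gives
$V^{x,y'}\ge f-d\ge w-d$. For the other inequality, exchange the players and
replace $(r,w)$ by $(1-r,H-w)$. This replaces $Z$ by $-Z$.
\end{proof}

\subsection{Accuracy of the local procedure}

\begin{lemma}[Local estimation]\label{lem:local}
Fix a state, $w\in[0,H]^S$, and $|\kappa|\le3\lambda$. Let
$G^\pm_{ab}=\E[Y\pm\lambda Y^2\mid s,a,b]$. With probability at least
$1-(A+B+1)\exp(-\Lambda)$, the output of $\textsc{Local}(w,\kappa)$
satisfies
\[
\val(G^-)\le\max_a[G^-\bar y]_a\le z+\nu,\qquad
\val(G^+)\ge\min_b[\bar x^\top G^+]_b\ge z-\nu .
\]
\end{lemma}

\begin{proof}
We have $|\eta Y|\le1/2$. Telescoping the normalizers gives
\begin{align*}
U&:=\prod_t(1+\eta\langle x_t,g_t\rangle)=\frac1A\sum_a\prod_t(1+\eta g_t(a)),\\
U'&:=\prod_t(1-\eta\langle y_t,h_t\rangle)=\frac1B\sum_b\prod_t(1-\eta h_t(b)).
\end{align*}
Let $\E_t$ denote expectation given the earlier iterations. The variables
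$\langle x_t,g_t\rangle$ and $\langle y_t,h_t\rangle$ are conditionally
independent with a common mean $u_t$. The $t$th factor of $UU'$ therefore has
conditional mean $1-\eta^2u_t^2$, and $\E[UU']\le1$.

The inequality $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$, together with
$2\eta=\lambda$, gives
\[
\E_t\frac1{1+\eta g_t(a)}\le\exp(-\eta[G^-y_t]_a),\qquad
\E_t\frac1{1-\eta h_t(b)}\le\exp(\eta[x_t^\top G^+]_b).
\]
Hence each of the $A+B$ variables
\[
\frac{\exp(\eta n[G^-\bar y]_a)}{\prod_t(1+\eta g_t(a))},\qquad
\frac{\exp(-\eta n[\bar x^\top G^+]_b)}{\prod_t(1-\eta h_t(b))}
\]
has mean at most one. By Markov's inequality, these variables and $UU'$ are
all at most $\exp(\Lambda)$ with the stated probability. On that event, using
$\log A,\log B\le\Lambda$,
\[
\eta n[G^-\bar y]_a\le\log U+2\Lambda,\qquad
-\eta n[\bar x^\top G^+]_b\le\log U'+2\Lambda\le-\log U+3\Lambda .
\]
Finally, $\log U=\eta nz$ and $3\Lambda\le\eta n\nu$.
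\end{proof}

\subsection{Contraction of the residual}

The next lemma adapts the Bellman consistency argument of \citet{yzhang} to
an estimate that is only known to lie between two different operators.

\begin{lemma}[Clipped correction]\label{lem:clip}
Suppose $w\in[0,H]^S$ and \eqref{eq:sandwich} holds at every state. Then
$w^+=\clip(w+\clip(z,-\tau,\tau),0,H)$ satisfies
\[
R(w^+)\le\max\Bigl\{R(w)-\frac{\tau}{2H},\ \nu+4\tau\Bigr\}.
\]
\end{lemma}

\begin{proof}
Every coordinate moves by at most $\tau$. Suppose first that
$\Phi_s^{-\lambda}(w)\ge\nu+\tau$. Then $z(s)\ge\tau$. Also $Z\le H-w(s)$
for every outcome, so $\tau\le\Phi_s^{-\lambda}(w)\le H-w(s)$. Thus
$w^+(s)=w(s)+\tau$, and every TD error at $s$ decreases by at least
$\tau-\gamma\tau=\tau/H$. By \eqref{eq:slope}, $\Phi_s^{-\lambda}$ decreases
by at least $\tau/(2H)$.

Otherwise $\Phi_s^{-\lambda}(w)<\nu+\tau$. Every TD error changes by at most
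$2\tau$, so \eqref{eq:slope} gives $\Phi_s^{-\lambda}(w^+)\le\nu+4\tau$.

The argument for $-\Phi_s^\lambda$ is the same with signs reversed. If this
quantity is at least $\nu+\tau$, then $z(s)\le-\tau$, and $Z\ge-w(s)$ shows
that $w(s)\ge\tau$.
\end{proof}

\subsection{Policies and sample counts}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Each call uses fresh samples. A union bound shows that Lemma~\ref{lem:local}
holds at all states in all $J+2$ calls with probability at least $1-\delta$.
For $\kappa=0$ it gives \eqref{eq:sandwich}. Initially $Z=r-1/2$, so
$R(w)\le1/2\le\nu+5\tau$. Since $5\tau^+=5\tau-\tau/(2H)\ge4\tau$,
Lemma~\ref{lem:clip} preserves $R(w)\le\nu+5\tau$. After $J$ updates,
$\tau\le\nu$ and $R(w)\le6\nu$.

In the last two calls, $Y^2\le(1+3\lambda H)^2Z^2\le2Z^2$. For
$\kappa=3\lambda$ this gives the entrywise bounds $G^-\ge M_s^{\lambda}(w)$
and $G^+\le M_s^{5\lambda}(w)$. Therefore
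\[
\min_b[\bar x^\top M_s^{5\lambda}(w)]_b\ge z-\nu
\ge\Phi_s^\lambda(w)-2\nu\ge-8\nu .
\]
For $\kappa=-3\lambda$ we have $G^+\le M_s^{-\lambda}(w)$ and
$G^-\ge M_s^{-5\lambda}(w)$, so
\[
\max_a[M_s^{-5\lambda}(w)\bar y]_a\le z+\nu
\le\Phi_s^{-\lambda}(w)+2\nu\le8\nu .
\]
Lemma~\ref{lem:certificate} applies with $d=\varepsilon/2$. The number of
rounds is $(J+2)n(A+B)=\tO((A+B)H^4/\varepsilon^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
We use the absorbing state construction of \citet{agarwal}. Draw $n'$ samples
for each triple. Let $\widehat w\in[0,H]^S$ be the value of the empirical
game, and let $\widehat M_s(w)$ be the matrix of empirical mean TD errors.
Any saddle pair of $\widehat M_s(\widehat w)$ satisfies, coordinatewise,
$x_s^\top\widehat M_s(\widehat w)\ge0$ and $\widehat M_s(\widehat w)y_s\le0$.

For $u\in[0,H]$, let $w^{s,u}$ be the value of the empirical game with $s$
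made absorbing with reward $u/H$. This vector is independent of the samples
at $s$ and is $1$-Lipschitz in $u$. Uniqueness of the Bellman fixed point
gives $w^{s,\widehat w(s)}=\widehat w$. Take a $(\zeta/10)$-net
$\mathcal U$ of $[0,H]$ with $\mathcal O(H/\zeta)$ points, and put
$\Lambda'=\log(2SAB|\mathcal U|/\delta)$. By Bernstein's inequality, with
probability at least $1-\delta$, for all $s,a,b$ and all $w=w^{s,u}$ with
$u\in\mathcal U$,
\[
|\widehat M_s(w)_{ab}-\E Z|
\le\sqrt{\frac{2\Lambda'\E Z^2}{n'}}+\frac{2H\Lambda'}{n'}
\le\mu\E Z^2+\frac{\Lambda'}{\mu n'} .
\]
Choose $n'=\lceil2\Lambda'/(\mu\zeta)\rceil=\tO(H^3/\varepsilon^2)$. By
\eqref{eq:slope}, moving from the nearest net point to $\widehat w$ changes
$\widehat M_s-M_s^{\pm\mu}$ by at most $\zeta/2$. Hence
$M_s^{-\mu}(\widehat w)-\zeta\le\widehat M_s(\widehat w)
\le M_s^\mu(\widehat w)+\zeta$. This gives \eqref{eq:certificate}, and
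Lemma~\ref{lem:certificate} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof has three parts. We construct games whose solutions reveal a hidden
symbol, bound the posterior probability of that symbol, and count the rounds
needed to find it. Exchanging the players if necessary, assume $A\ge B$. Set
\[
m=\lfloor K/6\rfloor,\qquad \alpha=72\varepsilon/H,\qquad \rho=\gamma^3 .
\]
We take $K_0$ large and $c$ small, so that $m$ exceeds any required constant
and $\alpha\le1/(180\log A)$. We do not optimize constants.

\subsection{A game that follows a chain of permutations}

The game has \emph{gates} $g(j,i)$ for $0\le j\le m$ and $i\in[m]$,
\emph{relays} $q(j,i,b)$ for $j,i,b\in[m]$, and two absorbing states
$\oplus,\ominus$. These number at most $3m^3\le S$. All remaining states are
absorbing, as are the gates with $j=0$. The reward is $1$ at $\oplus$, $0$ at
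$\ominus$, $1/2+\alpha/12$ at $g(0,1)$, and $1/2$ everywhere else. Columns
$b>m$ duplicate column $m$, and we identify them with it.

For each \emph{stage} $j\in[m]$, draw a uniform permutation $\pi_j$ of $[m]$
and uniform rows $a_{j,b}\in[A]$ for $b\in[m]$, all independently. An
\emph{entry} $(j,i,a,b)$ is the action pair $(a,b)$ at $g(j,i)$. It is
\emph{marked} if $i=\pi_j(b)$ and $a=a_{j,b}$. The $mA$ entries with given
$(j,b)$ form a \emph{column} of stage $j$, which contains exactly one mark.

Let $u=1$ if the entry is marked and $u=0$ otherwise. Its next state is
\[
q(j,i,b)\ \text{ w.p. }\gamma,\qquad
\oplus\ \text{ w.p. }\frac{1+\alpha u}{2H},\qquad
\ominus\ \text{ w.p. }\frac{1-\alpha u}{2H}.
\]
At the relay $q(j,i,b)$ only the first player's action matters, and rows
$a>m$ duplicate row $m$. Row $a=b$ returns to $g(j,i)$. Every other row
$a\in[m]$ moves to $g(j-1,a)$.

Define the hidden path by $p_0=1$ and $p_j=\pi_j(p_{j-1})$.

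\begin{lemma}[Solutions reveal the path]\label{lem:decode}
The symbol $p_{m-1}$ can be computed, without knowing the game, from any
$\varepsilon$-Nash equilibrium or from any $w$ with
$\|w-V^\star\|_\infty\le\varepsilon$.
\end{lemma}

\begin{proof}
Subtract $1/2$ from all rewards. Then $\oplus$ and $\ominus$ have values
$\pm H/2$, and $g(0,1)$ has value $v_0=\alpha H/12$. The payoff from a gate
with $j\ge1$ is $\gamma\alpha u/2$, from absorption, plus $\rho$ times the
payoff from the next gate. In particular, the expected payoff from a gate or
relay is nonnegative under all policies.

Suppose the second player chooses $p_{j-1}$ at every gate of stage $j$. At
$g(j,i)$ with $i\ne p_j$, no entry in this column is marked. The relay leads
back to $g(j,i)$ or to $g(j-1,a)$ with $a\ne p_{j-1}$. Play therefore never
meets the path, and $V^\star(g(j,i))=0$ for $i\ne p_j$.

Now let the first player choose $a_{j,p_{j-1}}$ at $g(j,p_j)$ and $p_{j-1}$
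at every relay of stage $j$. Put $v_j=\rho^jv_0$. At $g(j,p_j)$, the column
$p_{j-1}$ hits the mark and leads back to the same gate. Every other column
leads to $g(j-1,p_{j-1})$. Since $1-\rho\le3/H$ and $\gamma\ge1/2$,
\[
\gamma\alpha/2+\rho v_j\ge v_j,\qquad \rho v_{j-1}=v_j .
\]
Iterating these inequalities shows that this policy guarantees $v_j$ from
$g(j,p_j)$. Moreover $\rho^m\ge1-3m/H\ge1/2$, so
$v_j\ge\alpha H/24=3\varepsilon$. An $\varepsilon$-accurate value estimate
thus identifies $p_{m-1}$ as the gate of stage $m-1$ with the largest value.

Finally, let $\Gap(x,y)\le\varepsilon$ and start at $g(m,i)$ with
$i\ne p_m$. Suppose the first action of $y$ differs from $p_{m-1}$ with
probability $\beta$. The policy above then earns at least
$\beta\rho v_{m-1}\ge3\beta\varepsilon$. The value is zero, so $\beta\le1/3$.
Hence $p_{m-1}$ is the most likely first action of $y$ at no fewer than $m-1$
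gates of stage $m$, and a majority vote recovers it.
\end{proof}

\subsection{Posterior bounds under adaptive sampling}

Set
\[
n=\Bigl\lfloor\frac{H}{180\alpha^2\log A}\Bigr\rfloor,\qquad
c_1=10^{-5},\qquad c_2=c_1^2/4,\qquad N=c_1mAn .
\]
For small $c$, the assumption of the theorem implies $T\le c_2mAn$. Time
$k=0,\ldots,ST$ now counts individual queries.

For the analysis we reveal additional information. An entry is
\emph{exposed} when it receives its $n$th sample, and we then reveal whether
it is marked. A column is \emph{opened} when its mark is exposed or when it
has received at least $N$ samples, and we then reveal its mark. A column is
\emph{hot} if it is open or has received at least $N/2$ samples. Let
$\mathcal F_k$ contain the algorithm's random seed, the first $k$ answers,
and everything revealed by time $k$. Query $k$ is
$\mathcal F_{k-1}$-measurable.

For an entry $e$, let $L_e$ be the likelihood ratio of its samples under the
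marked and unmarked laws. A sample multiplies it by $1$, $1+\alpha$, or
$1-\alpha$. Call time $k$ \emph{regular} if, at all times up to and including
$k$,
\begin{enumerate}
\item[(i)] every unexposed entry has $L_e\in[1/2,2]$, and
\item[(ii)] every stage has at most $c_1m$ hot columns.
\end{enumerate}
Let $\sigma_j$ be the first time at which all columns $(l,p_{l-1})$ with
$l\le j$ are open, with $\sigma_0=0$ and $\sigma_j=\infty$ if this never
happens. Following the revealed marks from $p_0$ shows that $\sigma_j$ is a
stopping time.

\begin{lemma}[Unopened columns remain uncertain]\label{lem:posterior}
At a regular time $k$, every entry of an unopened column is marked with
conditional probability at most $128/(mA)$. If also $k<\sigma_j$, then
$\Prob(p_j=i\mid\mathcal F_k)\le128/m$ for every $i$.
\end{lemma}

\begin{proof}
Queries are determined by the preceding transcript. Up to a common factor,
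the likelihood of a configuration is therefore the product of $L_e$ over its
marks, times the indicator that it agrees with the revealed information. In
particular, the stages remain independent given $\mathcal F_k$.

Fix a stage. In its unopened columns, put $\ell(i,a,b)=L_e$ for unexposed
entries and $\ell(i,a,b)=0$ for exposed entries. Let
$W(i,b)=A^{-1}\sum_a\ell(i,a,b)\le2$. The posterior is supported on
bijections $\pi$ from the unopened columns to the gates not matched to open
columns. Such a bijection has weight $\prod_bW(\pi(b),b)$. Let $Q$ be the
total weight.

Call $(i,b)$ \emph{light} if at most $A/2$ of its entries are exposed. Then
$W(i,b)\ge1/4$. A gate receives at most $T$ samples, so it belongs to at most
$2c_2m$ pairs that are not light. An unopened column belongs to at most
$2c_1m$ such pairs.

Fix an entry $(i,a,b)$ in an unopened column. Its probability of being marked
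is
\[
\frac1Q\sum_{\pi:\pi(b)=i}t(\pi),\qquad
t(\pi)=\frac{\ell(i,a,b)}A\prod_{b''\ne b}W(\pi(b''),b'').
\]
For each $\pi$ in this sum, at least $m-3c_1m-2c_2m-1\ge m/2$ unopened columns
$b'\ne b$ have both $(i,b')$ and $(\pi(b'),b)$ light. Exchange the images of
$b$ and $b'$. This replaces two factors of $t(\pi)$, with product at most
$4/A$, by two factors with product at least $1/16$. The new bijection thus has
weight at least $At(\pi)/64$. It also determines $(\pi,b')$, because $b'$ is
its preimage of $i$. Hence $Q\ge(m/2)(A/64)\sum_\pi t(\pi)$, which proves the
first claim.

If $k<\sigma_j$, let $l\le j$ be the first stage for which $(l,p_{l-1})$ is
unopened. Both $l$ and $p_{l-1}$ are $\mathcal F_k$-measurable. Summing the
first claim over rows shows that each value of $p_l$ has conditional
probability at most $128/m$. The later permutations are conditionally
independent of $p_l$, and their composition is a bijection. The same bound
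therefore holds for $p_j$.
\end{proof}

\begin{lemma}[Regularity]\label{lem:regular}
Time $ST$ is regular with probability at least $0.98$.
\end{lemma}

\begin{proof}
Given the game, generate the samples of each entry in advance. Under either
law, an increment $X$ of $\log L_e$ satisfies $|X|\le2\alpha$,
$\E X^2\le4\alpha^2/H$, and $|\E X|\le\alpha^2/H$. The total drift over $n$
samples is at most $0.1$ in absolute value. By the maximal Bernstein
inequality, the centered partial sums exceed $1/2$ in absolute value with
probability at most
\[
2\exp\Bigl(-\frac{1}{8(4n\alpha^2/H+\alpha/2)}\Bigr)\le2A^{-5}.
\]
There are $m^3A\le A^4$ entries and $0.6<\log2$. Thus (i) fails with
probability at most $2/A\le0.01$.

In each stage, at most $2mT/N\le c_1m/2$ columns receive $N/2$ samples. Any
other hot column was opened by exposing its mark. Let $D$ count the openings
of this kind in the stage that occur at a time $k$ with $k-1$ regular. The
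stage has at most $c_2m^2A$ exposures. Whether query $k$ is an exposure is
known at time $k-1$, so Lemma~\ref{lem:posterior} gives
\[
\E\,2^D\le\Bigl(1+\frac{128}{mA}\Bigr)^{c_2m^2A}\le\exp(128c_2m).
\]
Hence $\Prob(D>c_1m/2)\le\exp(-c_1m/3)$. If regularity first fails through
(ii), some stage has $D>c_1m/2$. For large $m$ this has probability at most
$m\exp(-c_1m/3)\le0.01$.
\end{proof}

\subsection{Counting stages and rounds}

Let $\Delta=\lfloor c_1An/8\rfloor$. For large $K_0$ we have
$\Delta\ge\max\{1,c_1An/16\}$. Call stage $j$ \emph{fast} if $\sigma_j$ is
finite and regular and $\sigma_j-\sigma_{j-1}\le S\Delta$.

\begin{lemma}[Few stages are fast]\label{lem:fast}
Each stage is fast with probability at most $256c_1$.
\end{lemma}

\begin{proof}
We split the event according to whether $(j,p_{j-1})$ is hot at time
$\sigma_{j-1}$.

Let $h_b$ be the time at which $(j,b)$ becomes hot. The query at time $h_b$
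is in stage $j$. A finite $\sigma_{j-1}$ is either zero or the time of a
query in an earlier stage, so it differs from $h_b$. In the first case,
therefore, the event
\[
E_b=\{h_b<\sigma_{j-1}\text{ and }h_b\text{ is regular}\}
\]
occurs for $b=p_{j-1}$. This event is $\mathcal F_{h_b}$-measurable, and by
(ii) at most $c_1m$ of the events $E_b$ occur. Applying
Lemma~\ref{lem:posterior} at time $h_b$ gives
\[
\sum_b\Prob(E_b,\ p_{j-1}=b)\le\frac{128}m\sum_b\Prob(E_b)\le128c_1 .
\]

In the second case, the column is known at time $\sigma_{j-1}$, is unopened,
and has fewer than $N/2$ samples. The next $S\Delta$ queries meet at most
$\Delta+1$ rounds. Since sampling is synchronous, at most
$m(\Delta+1)\le N/4$ of them are at gates of stage $j$. The column thus stays
below $N$ samples and can only be opened by exposing its mark. It has at most
$N/n=c_1mA$ exposures in this window. While the column is unopened and the
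preceding time is regular, each exposure finds the mark with conditional
probability at most $128/(mA)$. This case also contributes at most $128c_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose time $ST$ is regular and $\sigma_{m-1}\le ST$. Each stage among
$1,\ldots,m-1$ that is not fast takes more than $S\Delta$ queries. There are
at most $T/\Delta\le4c_1m<(m-1)/2$ such stages, so at least half of these
$m-1$ stages are fast. By Lemma~\ref{lem:fast} and Markov's inequality, this
has probability at most $512c_1<0.01$.

If time $ST$ is regular and $\sigma_{m-1}>ST$, Lemma~\ref{lem:posterior}
shows that any guess of $p_{m-1}$ is correct with conditional probability at
most $128/m\le0.01$. Adding the failure probability in
Lemma~\ref{lem:regular}, no algorithm recovers $p_{m-1}$ with probability
above $0.04$. Lemma~\ref{lem:decode} now proves both assertions.
\end{proof}

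\end{document}
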